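# THE SAMPLE SIZE THRESHOLD FOR POLYNOMIAL MANIFOLD FITTING IN HIGH DEGREE OR INTERMEDIATE CODIMENSION

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how many samples are needed to fit a polynomial manifold when the local coordinates of the samples are unknown. For maps $\mathbb R^d\to\mathbb R^D$ of degree $k$, a parameter count suggests the threshold $n_0=N+d(N-d-1)/(D-d)$, where $N=\binom{d+k}{k}$. For $D>d\ge2$ and $k\ge3$, we prove that this count is exact in two regimes: $k\ge4dD$, and $36(d+k)\le D-d\le (N-d-1)/(13k(d+k))$. In both regimes, for almost every map and sample, the fit reproduces all sufficiently small noise when $n\le n_0$, while $n\ge n_0+1$ noiseless samples determine the map and the coordinates up to an affine change. In every codimension above the second regime, at most $13kd(d+k)$ additional samples are needed for uniqueness.

*MSC2020 subject classifications:* Primary 62R30; secondary 62R01, 14N05.

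*Keywords and phrases:* Manifold fitting, polynomial approximation, identifiability, interpolation, overfitting.

## 1. Introduction

Data in a high-dimensional space often lie near a low-dimensional manifold. A polynomial patch follows such a manifold over a larger region than a tangent plane does, but it needs more samples. With too few samples, the patch passes through the noise.

The manuscript *Manifold fitting and projection via quadratic approximation*, cited below as MFP, discusses this trade-off. Its Sections 4.4 and 4.6 ask how many samples determine a quadratic patch and when a patch passes through all of them. Its Section 7 extends the method to higher degree and names overfitting as the obstacle. In that analysis the local coordinates are computed beforehand, so the questions concern a linear regression.

The coordinates are, however, not observed. Once they are fitted together with the coefficients, the questions become an interpolation problem for a family of $d$-dimensional varieties. We solve this problem in two regimes, both of which allow arbitrarily large $d$.

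### 1.1. Fitting Model

Throughout, $D>d\ge2$ and $k\ge3$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ in $d$ variables, and write
$$N=\dim\mathcal P_k=\binom{d+k}{k},\qquad c=D-d,\qquad m=d+k .$$
The noiseless samples are $x_i=f(\tau_i)$, where both $f\in\mathcal P_k^D$ and $\tau_1,\dots,\tau_n\in\mathbb R^d$ are unknown. Define
$$\Phi_n(f,\tau)=(f(\tau_1),\dots,f(\tau_n))\in\mathbb R^{nD}.$$
For an invertible affine map $\alpha$, the pair $(f\circ\alpha,\alpha^{-1}\tau)$ gives the same samples. We call such pairs *equivalent*.

Let $r_n$ be the generic rank of the Jacobian of $\Phi_n$, which is the dimension of the model. The affine group has dimension $d(d+1)$, so the expected value is
$$r_n=\min\{nD,\ DN+nd-d(d+1)\}.\tag{1}$$
The two terms agree at
$$n_0=\frac{DN-d(d+1)}{c}=N+\frac{d(N-d-1)}{c}.$$

### 1.2. Main Results

**THEOREM 1.1.** *Formula (1) holds under either of the following conditions:*

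* **(A)** $k\ge4dD$;
* **(B)** $c\ge36m$ *and* $n\ge N+13kdm$.

**THEOREM 1.2.** *Assume that $k\ge4dD$, or that*
$$36m\le c\le\frac{N-d-1}{13km}.\tag{2}$$
*Then (1) holds for every $n$. For Lebesgue almost every $(f,\tau)$, with $X=\Phi_n(f,\tau)$, the following statements hold.*

1. *If $n<n_0$, the images of maps in $\mathcal P_k^D$ that contain all the samples form an uncountable family.*
2. *If $n\ge n_0$, the equation $\Phi_n(f',\tau')=X$ has finitely many solutions up to equivalence.*
3. *If $n\ge n_0+1$, every solution is equivalent to $(f,\tau)$.*
4. *Let $Y=X+\sigma Z$ with $Z$ standard Gaussian. As $\sigma\to0$, the point $\hat X$ of the range of $\Phi_n$ nearest to $Y$ exists with probability tending to one, and*
$$\sigma^{-2}\|\hat X-X\|_2^2\Rightarrow\chi^2_{r_n},\qquad \sigma^{-2}\|Y-\hat X\|_2^2\Rightarrow\chi^2_{c(n-n_0)_+}.$$
*If $n\le n_0$, then $\hat X=Y$ with probability tending to one.*

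*Under the sole assumption $c\ge36m$, statements 2 and 3 hold with $n_0$ replaced by $\max\{n_0,\ N+13kdm\}$.*

Thus, for every pair $(d,D)$, the count is exact in all but finitely many degrees. For every fixed $k\ge3$ and large $d$, it is exact for ambient dimensions from order $d$ to order $d^{k-1}$.

**REMARK.** We do not settle every triple $(d,k,D)$, and we do not treat $k=2$. The range (2) is nonempty only when $N-d-1\ge468km^2$. Theorem 1.2 concerns almost every polynomial map, so it makes no claim about a fixed subfamily such as the graphs over a tangent space used in MFP. We give no efficient algorithm.

## 2. Related work

### 2.1. Polynomial models with unknown coordinates

Zhai, Chen and Sun (2023) introduced the model of Section 1.1 for $k=2$ as quadratic matrix factorization. They noted its affine invariance and analyzed an alternating algorithm. Zhai, Liang and Guo (2026) describe the invariances of a subspace-constrained version.

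Ahuja et al. (2023) identify latent coordinates up to an affine map from the whole distribution, for polynomial maps whose coefficient matrix has full column rank. This requires $D\ge N$, whereas $D$ is much smaller than $N$ in both of our exact regimes.

### 2.2. Interpolation by varieties

The projective form of our question asks whether the varieties in a given family pass through the expected number of general points. For rational curves this is due to Sacchiero (1980) and Ran (2007). Larson and Vogt (2023) solved it for Brill–Noether curves, where the parameter count has exceptions.

Much less is known in higher dimension. The known cases include the Veronese surface (Coble, 1922), varieties of minimal degree (Landesman, 2016), del Pezzo surfaces (Landesman and Patel, 2016), and quadratic Veronese varieties of odd dimension (Shang, 2024). Our patches are general linear projections of affine Veronese varieties.

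### 2.3. Difference

Our results differ from this work in two respects.

1. Both the intrinsic dimension and the degree can be arbitrarily large.
2. The ambient dimension is smaller than the number of monomials. The higher-dimensional interpolation results above concern embeddings by complete linear systems.

Both proofs have the same plan. We first choose a map whose derivative vanishes in many directions, and prove a rank bound that has some slack. A small perturbation then turns the vanishing derivatives into arbitrary vectors, which use up the slack exactly.

Several tools are borrowed. Specializing points to linear spaces, and passing from two estimates with slack to an exact one, are familiar from the Horace method (Alexander and Hirschowitz, 1995; Abo et al., 2024). The point configuration of Section 5 is due to Chung and Yao (1977). Passing to leading terms is in the spirit of Draisma (2008). The step from finitely many solutions to one solution is standard in algebraic compressed sensing (Breiding et al., 2021; Gesmundo, Grosdos and Uschmajew, 2025).

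## 3. Preliminary: Ranks and Generic Vectors

Generic ranks are the same over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$ until Section 6. *Generic* means belonging to a suitable nonempty Zariski open set.

### 3.1. The Jacobian

The Jacobian of $\Phi_n$ at $(f,\tau)$ is
$$\Psi(f,\tau):(g,v_1,\dots,v_n)\longmapsto\big(g(\tau_i)+\nabla f(\tau_i)v_i\big)_{i\le n},$$
where $g\in\mathcal P_k^D$ and $v_i\in\mathbb C^d$.

Each affine vector field $\psi$ gives the kernel vector $g=-\nabla f\,\psi$, $v_i=\psi(\tau_i)$. We call these vectors *trivial*. For generic $f$ they form a space of dimension $d(d+1)$, so the right side of (1) is always an upper bound for $r_n$.

We use two elementary facts.

*Semicontinuity.* The number $r_n$ is at least the rank of any Jacobian. It is also at least the rank of any limit of Jacobians whose columns have been rescaled.

*Monotonicity.* If $r_n=nD$, the same holds for fewer samples. If the generic kernel is trivial for $n$ samples, it is trivial for more samples. Indeed, after subtracting a trivial vector we have $g=0$, and $\nabla f(\tau_i)$ is generically injective.

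### 3.2. Generic vectors

We use the following linear form of the theorem of Rado (1942).

**LEMMA 3.1.** *Let $U,E_1,\dots,E_s$ be subspaces of a finite-dimensional vector space. For generic $e_i\in E_i$,*
$$\dim\big(U+\operatorname{span}(e_1,\dots,e_s)\big)=\min_{A\subset[s]}\Big\{\dim\Big(U+\sum_{i\in A}E_i\Big)+s-|A|\Big\}.$$

We also use this case of the theorem of Alexander and Hirschowitz (1995).

**LEMMA 3.2.** *If $j\ge5$ and $(d+1)M\le\dim\mathcal P_j$, then the values and gradients of a polynomial in $\mathcal P_j$ at $M$ generic points can be prescribed arbitrarily.*

## 4. Fitting in High Degree

In this section, we prove Theorem 1.1 under (A). By monotonicity we may assume $|n-n_0|\le1$.

### 4.1. Samples on parallel lines

Write $\tau=(t,s)\in\mathbb C\times\mathbb C^{d-1}$. For $\beta\in\mathbb N^{d-1}$ with $|\beta|\le k$, let $\ell_\beta$ be the line $s=\beta$. There are $u=\binom{k+d-1}{d-1}$ such lines. Order them by nondecreasing $|\beta|$.

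Every $g\in\mathcal P_k^D$ has a unique Newton expansion
$$g=\sum_\beta\omega_\beta(s)g_\beta(t),\qquad \omega_\beta(s)=\prod_{l=1}^{d-1}\prod_{0\le a<\beta_l}(s_l-a),\qquad \deg g_\beta\le k-|\beta|.$$
The polynomial $\omega_\beta$ vanishes on all lines preceding $\ell_\beta$ and is a nonzero constant on $\ell_\beta$. Evaluation on these lines is therefore block triangular.

Put $\rho_j=D(j+1)-d(j-k+2)_+$. One line has $|\beta|=0$ and $d-1$ lines have $|\beta|=1$, so
$$\sum_\beta\rho_{k-|\beta|}=DN-d(d+1)=cn_0.\tag{3}$$

**LEMMA 4.1.** *Let $0\le j\le k$. Let $A(t)$ be a generic $D\times d$ matrix of polynomials of degree at most $k-1$, and let $t_1,\dots,t_\nu$ be generic. Then every $A(t_i)$ has rank $d$, and the evaluation map*
$$\mathbb C[t]_{\le j}^D\longrightarrow\bigoplus_{i\le\nu}\mathbb C^D/A(t_i)\mathbb C^d$$
*has rank at least $\min\{c\nu,\rho_j\}$.*

The proof is in Appendix A.1.

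### 4.2. Samples with vanishing gradient

Let $\mathcal B$ be the shortest final segment of the list of lines for which
$$M:=\sum_{\beta\in\mathcal B}(k-|\beta|+1)\ \ge\ (u+1)D/d.\tag{4}$$
We check that it exists and is small. Condition (A) gives $u\ge k+1\ge25$ and $d/k\le1/12$. Hence
$$(d+1)(u+1)\Big(\frac Dd+1\Big)\le3(u+1)D\le\frac{11}{3}uD\le u\,\frac{k(k-1)}{d(k+d-1)}=\dim\mathcal P_{k-2}.$$
The lines with $|\beta|\ge2$ contribute at least $\dim\mathcal P_{k-2}$ to the sum in (4). So $\mathcal B$ exists and contains only such lines. By minimality $M\le(u+1)(D/d+1)$, and therefore $(d+1)M\le\dim\mathcal P_{k-2}$.

Let $\mathcal U$ be the $M$-dimensional space spanned by the polynomials $\omega_\beta(s)t^a$ with $\beta\in\mathcal B$ and $a\le k-|\beta|$. Choose generic points $z_1,\dots,z_M\in\mathbb C^d$. Evaluation at these points is bijective on $\mathcal U$, and Lemma 3.2 applies to them with $j=k-2$.

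Let $f_0$ be generic subject to $\nabla f_0(z_i)=0$ for all $i$. We claim that $\nabla f_0|_{\ell_\beta}$ is a generic matrix of degree at most $k-1$, for each $\beta$.

To see this, take any such matrix, with columns $a_1(t),\dots,a_d(t)$. It is the gradient on $\ell_\beta$ of
$$\int a_1(t)\,dt+\sum_{l=1}^{d-1}(s_l-\beta_l)a_{l+1}(t).$$
By Lemma 3.2, we can subtract an element of $(s_1-\beta_1)^2\mathcal P_{k-2}^D$ to make the gradients at all $z_i$ vanish. This does not change the gradient on $\ell_\beta$. Thus each restriction map is surjective, which proves the claim.

### 4.3. Two rank bounds

Consider samples consisting of $z_1,\dots,z_M$ and a set $\Gamma$ of $n-M$ further points. Let $E_i\cong\mathbb C^D$ be the block of the target of $\Psi$ that belongs to $z_i$. For $A\subset[M]$, put
$$r(A)=\dim\Big(\operatorname{im}\Psi(f_0,\Gamma,z)+\sum_{i\in A}E_i\Big).$$

**LEMMA 4.2.** *For generic $\Gamma$,*
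$$r([M])=nD,\qquad r(\emptyset)\ge DN+d(n-M)-d(d+1).$$

**PROOF.** It suffices to give one choice of $\Gamma$ for each assertion.

For the first, put $\lfloor\rho_{k-|\beta|}/c\rfloor$ generic points on every line. By Lemma 4.1 and block triangularity, the Jacobian for these points is surjective. By (3) there are at least $n_0-u$ of them. Since $M\ge u+1$, this is at least $n-M$. Discard the excess points.

For the second, put $\lceil\rho_{k-|\beta|}/c\rceil$ generic points on every line outside $\mathcal B$. By (3) and (4), their number $n_1$ satisfies
$$n_1\le n_0-\frac{DM}{c}+u=n_0-M-\frac{dM}{c}+u\le n_0-M-1\le n-M.$$
The velocities at these points contribute rank $dn_1$. Modulo these velocities, the coefficients $g_\beta$ with $\beta\notin\mathcal B$ contribute at least $cn_0-DM$ on the same rows. The space $\mathcal U^D$ vanishes at the $n_1$ points and contributes $DM$ on the rows of the $z_i$.

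The total rank is at least $dn_1+cn_0$. Each of the remaining $n-M-n_1$ points, chosen generically, adds at least $d$. □

### 4.4. Proof under (A)

The triples $(z,f_0,\Gamma)$ in which the gradient conditions at the $z_i$ are independent form an irreducible variety. This variety is invariant under permutations of the $z_i$. At a generic triple, $r(A)$ therefore depends only on $|A|$. Since $r$ is submodular, it is a concave function of $|A|$.

Take $f=f_0+\epsilon f_1$, where the matrices $\nabla f_1(z_i)$ are generic. Lemma 3.2 permits this. Divide the velocity columns of the $z_i$ by $\epsilon$ and let $\epsilon\to0$. The limit consists of the nonzero columns of $\Psi(f_0,\Gamma,z)$ and $d$ generic vectors in each $E_i$.

By Lemma 3.1 and concavity,
$$r_n\ge\min_{A}\{r(A)+d(M-|A|)\}=\min\{r(\emptyset)+dM,\ r([M])\}.$$
Lemma 4.2 now gives (1). □

## 5. Fitting in Higher Codimension

In this section, we prove Theorem 1.1 under (B). Put
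$$q=n-N,\qquad P=d(N-d-1),\qquad \Delta=kd+1 .$$
The condition $n\le n_0$ is equivalent to $cq\le P$. In that case, monotonicity allows us to increase $q$ to $\lfloor P/c\rfloor$. We may therefore assume
$$c\ge36m,\qquad q\ge13kdm,\qquad cq\ge P-c.\tag{5}$$

We will construct a map $f_0=(F,G,0)$ with blocks of $d+1$, $c-2$ and $1$ coordinates. The block $F$ fixes the velocities of $q$ samples. The block $G$ fixes almost all the other velocities. The last coordinate leaves room for the perturbation.

### 5.1. Samples from a hyperplane arrangement

Regard $\mathcal P_k$ as the space of forms of degree $k$ in $\xi=(\xi_0,\dots,\xi_d)$. Velocities lie in
$$\mathcal V=\{v\in\mathbb C^{d+1}:v_0=0\},$$
and $\nabla$ still denotes the derivatives in $\xi_1,\dots,\xi_d$.

The formula for $\Psi$ makes sense at arbitrary points of $\mathbb C^{d+1}$, and its rank does not change when a point is rescaled. Its generic rank is thus $r_n$. In particular, we may use points with $\xi_0=0$ to bound $r_n$ from below.

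Choose linear forms $h_1=\xi_0,h_2,\dots,h_m$, any $d+1$ of which are independent. The letters $I,J$ denote $k$-subsets of $[m]$. Put $L_I=\prod_{i\in I}h_i$, and choose $\xi_J$ with
$$h_j(\xi_J)=0\quad(j\notin J),\qquad L_J(\xi_J)=1.$$
Then $L_I(\xi_J)=\delta_{IJ}$, so the $L_I$ form the Lagrange basis for the $N$ points $\xi_J$.

Write $J-i+j$ for the set obtained by replacing $i\in J$ with $j\notin J$. The product rule gives
$$\partial_vL_{J-i+j}(\xi_J)=\frac{h_j(v)}{h_i(\xi_J)},\qquad \partial_vL_I(\xi_J)=0\quad\text{if }|I\setminus J|\ge2.\tag{6}$$
For each $I$, exactly $\Delta$ sets $J$ satisfy $|I\setminus J|\le1$.

Our samples are the points $\xi_J$ and generic points $\zeta_1,\dots,\zeta_q$. Eliminating $g$ from $\Psi$ gives $\operatorname{rank}\Psi=DN+\operatorname{rank}R_f$, where
$$R_f\big((v_J),(w_a)\big)=\Big(\partial_{w_a}f(\zeta_a)-\sum_JL_J(\zeta_a)\,\partial_{v_J}f(\xi_J)\Big)_{a\le q}\in\mathbb C^q\otimes\mathbb C^D.$$
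The trivial kernel vectors are $v_J=\psi(\xi_J)$, $w_a=\psi(\zeta_a)$, for linear maps $\psi:\mathbb C^{d+1}\to\mathcal V$. We must find $f$ with
$$\operatorname{rank}R_f\ge\min\{qD,\ nd-d(d+1)\}.\tag{7}$$

Put $y_J=(L_J(\zeta_a))_{a\le q}\in\mathbb C^q$. The $L_J$ are linearly independent and the $\zeta_a$ are generic, so **any $q$ or fewer of the $y_J$ are linearly independent**.

### 5.2. The first block

**LEMMA 5.1.** *There is $F\in\mathcal P_k^{d+1}$ with the following property for generic $\zeta_1,\dots,\zeta_q$. After subtraction of a trivial vector, every vector in $\ker R_F$ satisfies $w_a=0$ for all $a$ and $\partial_{v_J}F(\xi_J)=0$ for all $J$.*

**PROOF.** Cover $[m]$ by $\lceil m/(d+1)\rceil$ sets of size $d+1$. Let $K$ range over their complements, and put $L_K=\prod_{i\in K}h_i$. The forms $L_K$ have no common factor, so their common zero set has codimension at least two.

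Let $\mathcal W$ be the span of all products $L_K\ell$ with $\ell$ linear. It is spanned by the forms $L_{K\cup\{i\}}$ with $i\notin K$. There are at most $2m$ of these.

Suppose that $L_K(\xi)\ne0$ and that $\partial_v(L_K\ell)(\xi)=0$ for all linear $\ell$. Then
$$L_K(\xi)v+\partial_vL_K(\xi)\,\xi=0 .$$
So $v$ is a multiple of $\xi$, and Euler's identity forces $v=0$. Hence the gradients at $\xi$ of the elements of $\mathcal W$ take all values in $\mathbb C^d$.

The $(d+1)\times d$ matrices of rank less than $d$ have codimension two. A dimension count now shows that, for generic $F\in\mathcal W^{d+1}$, the matrix $\nabla F$ has rank $d$ outside a set of codimension two in $\mathbb C^{d+1}$. Fix such an $F$.

Consider all maps $g=\sum_JL_J\,\partial_{v_J}F(\xi_J)$. By (6), they form a space of dimension at most
$$\sum_J\operatorname{rank}\nabla F(\xi_J)\le2m\Delta\le q.$$
The polynomials $\det[\nabla F,g]$ thus form a space of dimension at most $q$. Evaluation at $q$ generic points is injective on this space.

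For a vector in $\ker R_F$, we have $g(\zeta_a)=\nabla F(\zeta_a)w_a$ for every $a$. Therefore $\det[\nabla F,g]$ vanishes identically, and $g=\nabla F\,\psi$ for a rational vector field $\psi$. This field is regular outside a set of codimension two, so it is polynomial. It is homogeneous of degree one, so it is linear.

Subtracting the corresponding trivial vector gives $g=0$. Both conclusions follow, since the $L_J$ are independent and $\nabla F(\zeta_a)$ is injective. □

### 5.3. Reserved samples

Given a coloring $\chi:[m]\to\mathbb Z/3$ and a residue $e\in\mathbb Z/3$, let $\mathcal S$ consist of the sets $I$ such that

* $1\notin I$;
* $\sum_{i\in I}\chi(i)=e$;
* no $k-1$ elements of $I$ have the same color.

We can choose $\chi$ and $e$ so that
$$|\mathcal S|\ge\frac29\binom{m-1}{k}=\frac{2dN}{9m}.\tag{8}$$
Indeed, color at random. If $k=3$, a triple receives three different colors with probability $2/9$, and its color sum is then zero. If $k\ge4$, the third condition fails with probability $(2k+1)/3^{k-1}\le1/3$, and some residue retains a third of the remaining sets.

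For each $J$, let $i_1(J)$ be its largest element. Let $i_2(J)$ be its largest element whose color differs from that of $i_1(J)$, if there is one.

**LEMMA 5.2.** *For every $J$ and $j\notin J$, there is $i\in J$ with $J-i+j\notin\mathcal S$. The largest such $i$ is $i_1(J)$ or $i_2(J)$.*

**PROOF.** There is nothing to prove unless $J-i_1+j\in\mathcal S$. In that case $J\setminus\{i_1\}$ is not monochromatic, so $i_2$ exists. The set $J-i_2+j$ has a different color sum and is not in $\mathcal S$. If $i\in J$ and $i>i_2$, then $J-i+j$ avoids $1$ and has the same multiset of colors as $J-i_1+j$. It therefore belongs to $\mathcal S$. □

### 5.4. The second block

The next lemma converts a packing of sets into linear independence.

**LEMMA 5.3.** *Let $y_J\in\mathbb C^q$ be vectors, any $q$ or fewer of which are independent. Let $(\mathcal F_I)$ be a finite family of sets of indices $J$, each of size at most $\Delta\le q/7$, and put $\mu=\sum_I|\mathcal F_I|$. Assume that:*

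1. *each $J$ belongs to at most $d\le m$ of the sets;*
2. *the family can be split into $m$ classes so that each $J$ belongs to at most two sets of each class.*

*If $b\ge\max\{\mu/(q-\Delta)+2,\ 8m\}$, then for generic $p_I\in\mathbb C^b$ the $\mu$ vectors $y_J\otimes p_I$, $J\in\mathcal F_I$, are linearly independent.*

The proof is in Appendix A.2.

**LEMMA 5.4.** *There is $G=\sum_{I\notin\mathcal S}p_IL_I$, with $p_I\in\mathbb C^{c-2}$, for which*
$$\sum_Jy_J\otimes\partial_{v_J}G(\xi_J)=0,\qquad v_J\in\mathcal V,$$
*implies $v_J=0$ for $J\notin\mathcal S$ and $v_J\in\mathbb C\xi_J$ for $J\in\mathcal S$.*

**PROOF.** Define
$$t_J(v)=\big(\partial_vL_I(\xi_J)\big)_{I\notin\mathcal S},\qquad v\in\mathcal V .$$
If $t_J(v)=0$, then (6) and Lemma 5.2 give $h_j(v)=0$ for all $j\notin J$. Hence $v\in\mathbb C\xi_J$.

Now $\partial_{\xi_J}L_I(\xi_J)=k\delta_{IJ}$, and $\xi_J\in\mathcal V$ whenever $J\in\mathcal S$. So $\ker t_J$ is zero for $J\notin\mathcal S$ and is $\mathbb C\xi_J$ for $J\in\mathcal S$. The images of the $t_J$ have total dimension
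$$\mu=dN-|\mathcal S|.$$

*Leading indices.* Put $\nu(I)=\sum_{i\in I}2^i$. The leading index of a nonzero vector is the index in its support with the smallest $\nu$. Choose a basis of $\operatorname{im}t_J$ with distinct leading indices and leading entries equal to one. Let $\mathcal F_I$ be the set of $J$ for which $I$ is one of these indices. Then $|\mathcal F_I|\le\Delta$, and each $J$ lies in at most $d$ sets.

For fixed $j$, the entries of $t_J(v)$ at the indices $J-i+j\notin\mathcal S$ are either all zero or all nonzero, by (6). By Lemma 5.2, every leading index therefore contains $J\setminus\{i_1(J)\}$ or $J\setminus\{i_2(J)\}$.

Classify $I$ by $\sum_{i\in I}i$ modulo $m$. Two different sets containing the same $(k-1)$-set lie in different classes. Thus each $J$ lies in at most two sets $\mathcal F_I$ of each class.

*Capacity.* By (5) and the bound $d(d+1)\le cd/36$,
$$dN\le cq+c+d(d+1)\le cq(1+\eta),\qquad \eta=\frac{1+d/36}{q}.$$
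Since $k\ge3$ and $d\ge2$,
$$\eta+\frac\Delta q+\frac4c\le\frac{kd+2+d/36}{13kdm}+\frac1{9m}\le\frac2{9m}.$$
Together with (8), this gives
$$\mu\le cq(1+\eta)\Big(1-\frac2{9m}\Big)\le cq\Big(1-\frac\Delta q-\frac4c\Big)\le(c-4)(q-\Delta).$$
Also $c-2\ge8m$ and $q\ge7\Delta$. Lemma 5.3 applies with $b=c-2$ and supplies vectors $p_I$.

*Passing to the limit.* Put $G_\epsilon=\sum_{I\notin\mathcal S}\epsilon^{\nu(I)}p_IL_I$. A basis vector $t$ of $\operatorname{im}t_J$ contributes the column
$$y_J\otimes\sum_{I'}\epsilon^{\nu(I')}t_{I'}p_{I'}.$$
If $t$ has leading index $I$, this column divided by $\epsilon^{\nu(I)}$ tends to $y_J\otimes p_I$. The limits are independent, so the columns are independent for small $\epsilon\ne0$. Take $G=G_\epsilon$. □

### 5.5. Proof under (B)

Choose $F$, then the points $\zeta_a$, then $G$, as above. Set
$$f_0=(F,G,0),\qquad \mathcal S'=\{J\in\mathcal S:F(\xi_J)=0\},\qquad U=\operatorname{im}R_{f_0}.$$
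By Lemmas 5.1 and 5.4, the kernel of $R_{f_0}$ is spanned by the trivial vectors and the single velocities $v_J=\xi_J$ with $J\in\mathcal S'$. Hence
$$\dim U\ge nd-d(d+1)-|\mathcal S'|.\tag{9}$$

Take $f=f_0+\epsilon\sum_{J\in\mathcal S'}a_JL_J$ with generic $a_J\in\mathbb C^D$. By Euler's identity, the column of $R_f$ for $v_J=\xi_J$, $J\in\mathcal S'$, is $-k\epsilon\,y_J\otimes a_J$. Divide these columns by $-k\epsilon$ and let $\epsilon\to0$. The limit has image
$$U+\operatorname{span}\{y_J\otimes a_J:J\in\mathcal S'\}.$$

Apply Lemma 3.1 with $E_J=y_J\otimes\mathbb C^D$, and let $A\subset\mathcal S'$.

* If $|A|\ge q$, the spaces $E_J$ with $J\in A$ span the whole target.
* If $|A|<q$, they increase $\dim U$ by at least $|A|$. Indeed, their $y_J$ are independent, and $U$ vanishes in the last coordinate of $\mathbb C^D$.

The limit therefore has rank at least $\min\{qD,\ \dim U+|\mathcal S'|\}$. By (9), this proves (7) for small $\epsilon\neq0$ and completes the proof of Theorem 1.1. □

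## 6. Recovery and Overfitting

In this section, we prove Theorem 1.2. Under (2) we have $\lfloor P/c\rfloor\ge13kdm$, so Theorem 1.1 applies for all $n\ge\lfloor n_0\rfloor$. Monotonicity gives (1) for smaller $n$.

### 6.1. Maps with the same image

A generic complex map $f\in\mathcal P_k^D$ has two properties.

First, its homogeneous parts of degree $k$ have no common nonzero root. In particular, $f$ is a finite map and has closed image.

Second, it is birational onto its image. Indeed, for $\tau\ne\tau'$ the equation $f(\tau)=f(\tau')$ imposes $D$ independent linear conditions on $f$. For generic $f$, such pairs form a set of dimension at most $2d-D<d$.

**LEMMA 6.1.** *Let $f$ have these two properties. If the image of $f'\in\mathcal P_k^D$ has Zariski closure $f(\mathbb C^d)$, then $f'=f\circ\alpha$ for a unique invertible affine map $\alpha$. If $f$ and $f'$ are real, so is $\alpha$.*

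**PROOF.** The map $\alpha=f^{-1}\circ f'$ is rational and dominant. Since $f$ is finite, the components of $\alpha$ are integral over the polynomial ring, and hence are polynomials. The first property gives $\deg f'=k\deg\alpha$, so $\alpha$ is affine. Uniqueness and complex conjugation give the last assertion. □

We restrict $(f,\tau)$ to a nonempty Zariski open set $\mathcal O$ on which $f$ has both properties, each $\tau_i$ is the only complex preimage of $f(\tau_i)$, and the Jacobian has rank $r_n$. The real points outside $\mathcal O$ have measure zero.

### 6.2. Proof of Theorem 1.2

*Statement 1.* If $n<n_0$, the real fiber of $\Phi_n$ through $(f,\tau)$ is locally a manifold of dimension greater than $d(d+1)$. By Lemma 6.1, points of this fiber in $\mathcal O$ whose maps have the same image are equivalent. Countably many equivalence classes, each of dimension at most $d(d+1)$, cannot cover this manifold.

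*Statement 2.* If $n\ge n_0$, then (1) shows that the complex fiber through a generic $(f,\tau)$ has dimension $d(d+1)$. Let $(f',\tau')$ be any point of this fiber.

If all $\tau'_i$ lay on an affine hyperplane $\ell=0$, we could add any element of $\ell\,\mathcal P_{k-1}^D$ to $f'$. This space has dimension greater than $d(d+1)$, which is impossible. So the $\tau_i'$ affinely span $\mathbb C^d$, and the affine group acts freely on the fiber.

Each orbit thus has dimension $d(d+1)$ and is dense in a component of the fiber. There are finitely many orbits. An affine map between two real spanning configurations is real, so there are also finitely many real equivalence classes.

*Statement 3.* Apply the preceding argument to the first $n-1$ samples. The maps that fit them have finitely many image closures, each irreducible and of dimension at most $d$. Every such closure other than $f(\mathbb C^d)$ meets $f(\mathbb C^d)$ in a proper subvariety. For almost every $\tau_n$, the point $f(\tau_n)$ avoids all these subvarieties.

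Any solution for all $n$ samples therefore has image closure $f(\mathbb C^d)$. Lemma 6.1 gives $f'=f\circ\alpha$. Since $\tau_i$ is the only preimage of $f(\tau_i)$, we get $\alpha(\tau'_i)=\tau_i$.

The proofs of statements 2 and 3 use only the triviality of the generic kernel for $n$ and $n-1$ samples, respectively. With Theorem 1.1(B), they also give the final assertion of Theorem 1.2.

*Statement 4.* For generic $(f,\tau)$, the point $X$ is a nonsingular point of the Zariski closure of the range of $\Phi_n$. The real points of this closure near $X$ form a smooth manifold of dimension $r_n$. The Jacobian has rank $r_n$, so the range of $\Phi_n$ coincides with this manifold near $X$.

Every point at least as close to $Y$ as $X$ lies within $2\sigma\|Z\|_2$ of $X$. With probability tending to one, $\hat X$ is therefore the projection of $Y$ onto this manifold, and
$$\hat X=X+\sigma\Pi Z+O_p(\sigma^2),$$
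where $\Pi$ is the orthogonal projection onto its tangent space at $X$. The two limits follow, because $nD-r_n=c(n-n_0)_+$. If $n\le n_0$, the manifold is open in $\mathbb R^{nD}$, so $\hat X=Y$ with probability tending to one. □

## APPENDIX A

### A.1. Interpolation on a line

**PROOF OF LEMMA 4.1.** By semicontinuity it suffices to give one matrix $A$. Put $a=\min\{k-1,j+1\}$. We use the classical fact that there is an exact sequence on $\mathbb P^1$,
$$0\to\mathcal O(-a)^d\xrightarrow{\ A\ }\mathcal O^D\to\bigoplus_{l=1}^c\mathcal O(b_l)\to0,$$
in which the integers $b_l\ge0$ differ by at most one.

For completeness, the scheme of quotients of $\mathcal O^D$ of rank $c$ and degree $da$ is irreducible (Strømme, 1987). Having kernel $\mathcal O(-a)^d$ is an open condition on it. So is having a locally free quotient whose summands differ in degree by at most one. Each condition is nonempty, since a globally generated bundle of rank less than $D$ on a curve is generated by $D$ sections. Hence both hold for some quotient.

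Twist the sequence by $\mathcal O(j)$. Since $j-a\ge-1$, we have $H^1(\mathcal O(j-a))=0$. Thus $\mathbb C[t]_{\le j}^D$ maps onto $\bigoplus_l\mathbb C[t]_{\le j+b_l}$, which has dimension
$$D(j+1)-d(j-a+1)=\rho_j.$$
Evaluation at $\nu$ distinct points has rank $\sum_l\min\{\nu,\ j+b_l+1\}$. Because the $b_l$ differ by at most one, this equals $\min\{c\nu,\rho_j\}$. □

### A.2. Packing proof

**PROOF OF LEMMA 5.3.** We distribute the pairs $(I,J)$ with $J\in\mathcal F_I$ among at most $b$ bins, and then realize the distribution by a degeneration.

*The procedure.* Give each $J$ a counter $n_J$, initially zero. The open bins are the nonempty sets
$$A_t=\{J:n_J\ge t\},\qquad t\ge1 .$$
Insert the sets $\mathcal F_I$ one at a time, as follows.

1. Increase $n_J$ by one for each $J\in\mathcal F_I$.
2. While $|A_1|>q-\Delta$, record $A_1$ as a closed bin and decrease every positive counter by one.

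Before each insertion $|A_1|\le q-\Delta$, so no bin ever has more than $q$ elements. The total number of open and closed bins never decreases. There are at most $\mu/(q-\Delta)$ closed bins.

*The number of bins.* Process the classes in nondecreasing order of their total sizes $\mu_1\le\dots\le\mu_m$.

If $\mu<6mq$, there are at most $7m$ closed bins and at most $d$ open bins. The total is at most $8m\le b$.

Suppose that $\mu\ge6mq$. Let $b_s$ be the number of bins closed while class $s$ is processed. This class inserts at least $\mu_s/2$ distinct indices. Each belongs to one of these $b_s$ bins or remains in $A_1$ at the end of the class. Hence
$$b_s\ge\frac{\mu_s}{2q}-1.$$

Fix $J$. Let $s$ be the last class during which $n_J$ is zero at some moment, counting the beginning of the class. At the end of that class $n_J\le2$. In all later classes, each closing decreases $n_J$. Its final value is therefore at most
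$$2+\sum_{s'>s}(2-b_{s'})\le2+\sum_{s'>s}\Big(3-\frac{\mu_{s'}}{2q}\Big)\le2.$$
The last step holds because every final segment of the $\mu_{s'}$ has average at least $\mu/m\ge6q$. At most two bins remain open, so the total is again at most $b$.

*The degeneration.* Assign the coordinate vectors $e_1,\dots,e_b$ first to the closed bins in order, and then to $A_1,A_2,\dots$. At each stage define
$$W=\bigoplus_l\operatorname{span}\{y_J:J\text{ lies in bin }l\}\otimes e_l .$$
Every bin has at most $q$ elements, so $\dim W$ equals the number of pairs inserted so far. Closing a bin does not change $W$.

Consider the spaces $\operatorname{span}\{y_J\otimes p_I\}$, taken over the pairs inserted so far, for those choices of the $p_I$ that make these vectors independent. Let $\mathcal Z$ be the closure of this set of spaces in the Grassmannian. It is invariant under $\mathrm{GL}_b$. We show by induction that $W\in\mathcal Z$. At the last stage this gives $\mathcal Z\ne\emptyset$, which proves the lemma.

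The claim is clear initially. Suppose that $l_0$ bins are closed and $\mathcal F_I$ is inserted next. Put $p_I=\sum_{l>l_0}e_l$. For $J\in\mathcal F_I$, with $n_J$ denoting its counter before the insertion,
$$y_J\otimes p_I\equiv y_J\otimes\sum_{l>l_0+n_J}e_l\pmod W.$$

Apply the scaling $e_l\mapsto\epsilon^le_l$, which preserves $W$. After normalization, the vectors on the right tend to $y_J\otimes e_{l_0+n_J+1}$. These limits are independent modulo $W$, and together with $W$ they span the space $W'$ of the next stage.

Consequently the vectors $y_J\otimes p_I$, $J\in\mathcal F_I$, are independent modulo $W$. By the induction hypothesis and continuity, their sum with $W$ belongs to the set $\mathcal Z$ of the next stage. That set is closed and invariant under the scaling, so it contains $W'$. □

## REFERENCES

ABO, H., BRAMBILLA, M. C., GALUPPI, F. and ONETO, A. (2024). Non-defectivity of Segre–Veronese varieties. *Proc. Amer. Math. Soc. Ser. B* **11**.

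AHUJA, K., MAHAJAN, D., WANG, Y. and BENGIO, Y. (2023). Interventional causal representation learning. In *International Conference on Machine Learning*.

ALEXANDER, J. and HIRSCHOWITZ, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* **4** 201–222.

BREIDING, P., GESMUNDO, F., MICHAŁEK, M. and VANNIEUWENHOVEN, N. (2021). Algebraic compressed sensing. arXiv:2108.13208.

CHUNG, K. C. and YAO, T. H. (1977). On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.* **14** 735–743.

COBLE, A. B. (1922). Associated sets of points. *Trans. Amer. Math. Soc.* **24** 1–20.

DRAISMA, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* **212** 349–363.

GESMUNDO, F., GROSDOS, A. and USCHMAJEW, A. (2025). Identifiability through special linear measurements. arXiv:2505.24328.

LANDESMAN, A. (2016). Interpolation of varieties of minimal degree. arXiv:1605.01492.

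LANDESMAN, A. and PATEL, A. (2016). Interpolation problems: del Pezzo surfaces. arXiv:1601.05840.

LARSON, E. and VOGT, I. (2023). Interpolation for Brill–Noether curves. *Forum Math. Pi* **11**. arXiv:2201.09445.

MFP. Manifold fitting and projection via quadratic approximation. Manuscript, National University of Singapore.

RADO, R. (1942). A theorem on independence relations. *Quart. J. Math.* **13** 83–89.

RAN, Z. (2007). Normal bundles of rational curves in projective spaces. *Asian J. Math.* **11** 567–608.

SACCHIERO, G. (1980). Fibrati normali di curve razionali dello spazio proiettivo. *Ann. Univ. Ferrara* **26** 33–40.

SHANG, R. (2024). Interpolation for degree 2 Veroneses of odd dimension. arXiv:2411.16672.

STRØMME, S. A. (1987). On parametrized rational curves in Grassmann varieties. In *Space Curves. Lecture Notes in Math.* **1266** 251–272. Springer.

ZHAI, Z., CHEN, H. and SUN, Q. (2023). Quadratic matrix factorization with applications to manifold learning. arXiv:2301.12965.

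ZHAI, Z., LIANG, Z. and GUO, S. (2026). Shape-adaptive subspace-constrained quadratic matrix factorization. arXiv:2611.11313.
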